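# Shallow ReLU$^s$ Networks with Irrelevant Inputs: Path-Norm Variable Selection and Rigidity of the Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which input distributions a shallow ReLU$^s$ network, trained with the $\ell_1$ path norm, puts weight exactly zero on every irrelevant input. The answer is a contraction property of conditional expectation in the Barron norm: strict contraction is sufficient, and contraction is necessary. Under strict contraction, with $k$ relevant inputs among $d$, every global minimizer discards the other inputs, whatever the regression function. The regularization needed is of order $\sqrt{\log d/n}$ for $s\ge2$ and $\sqrt{(k+\log d)/n}$ for $s=1$, and both orders are sharp. Unlike the irrepresentable condition for the Lasso, contraction is rigid. It forces the irrelevant inputs to follow a linear model with random coefficients along every hyperplane. Selection therefore succeeds on the cube and, for sparse targets, on the simplex. On the Euclidean ball it fails for a polynomial of two variables, under every vanishing regularization sequence. Among uniform distributions on centrally symmetric convex bodies in dimension at least three, only boxes allow every set of inputs to be selected.

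## 1 Introduction

Shallow networks with activation $\sigma_s(t)=\max\{0,t\}^s$ and a norm penalty are well understood as nonparametric estimators. Li, Liu and Shi (2026) study the $\ell_1$ path norm for inputs in the unit ball $\mathbb B^d$ and obtain the rate $n^{-\frac{d+2s+1}{2d+2s+1}}\log n$ over the Barron space. For $s=1$, Yang and Zhou (2024) obtain the same exponent with the $\ell_2$ path norm, which corresponds to weight decay.

The two penalties differ by a factor of at most $(d+1)^{s/2}$, so these rates do not distinguish them. What should distinguish them is the set of weights that vanish. This suggests a question: *for which input distributions does the $\ell_1$ path norm make the trained network ignore the irrelevant inputs exactly?*

For linear models, weak correlation between relevant and irrelevant inputs is enough. One would therefore expect success on the ball, whose coordinates are uncorrelated. Table 1 shows that networks behave differently.

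| Input distribution | Correlated? | Irrelevant inputs discarded for every target? |
|---|---|---|
| Uniform on the cube | No | Yes |
| Uniform on the simplex, $d\ge(2s+1)(k+1)$ | Yes | Yes |
| Uniform on the ball, $k\ge2$ | No | No |
| Density $\propto1+\epsilon x_1x_2x_3$ on $[-1,1]^3$, $k=2$, $0<\epsilon<1$ | No | No |

*Table 1: Selection by the $\ell_1$ path norm when $k$ of the $d$ inputs are relevant.*

### 1.1 Related Work

We begin with linear and nonparametric selection and then turn to networks.

For the Lasso, support recovery is governed by the irrepresentable condition. Its strict form is sufficient and its weak form is necessary (Zhao and Yu, 2006; Meinshausen and Bühlmann, 2006). Wainwright (2009) obtained sharp thresholds by solving the problem on the true support and checking dual feasibility conditionally on the relevant columns. We use this witness argument. Bach (2008) extended the condition to sums of kernel spaces. For general smooth functions, Comminges and Dalalyan (2012) showed that selection requires a sample size exponential in $k$. Jordan, Liu and Ruan (2021) found exact sparsity in kernel feature selection with independent noise variables.

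For networks, Bach (2017) proposed $\ell_1$-normalized neurons for nonlinear variable selection and proved risk bounds logarithmic in $d$; see also E, Ma and Wu (2019). These bounds do not identify the inputs used. Feng and Simon (2017) showed that a sparse group penalty makes the irrelevant weights converge to zero. Dinh and Ho (2020) proved selection consistency of a two-stage adaptive group Lasso for a fixed analytic architecture.

The closest result is that of Li, Wang and Ding (2023). For Gaussian inputs and data generated by a finite ReLU network, they recover the weights stably by $\ell_1$ minimization and identify the relevant inputs from them. Dual certificates have also been used to recover neurons at low noise (Del Grande, Brune and Carioni, 2026). We know of no earlier result that gives exact zeros for the path norm with an arbitrary regression function, or that describes the input distributions for which this is possible.

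Our rigidity proof starts from the fact that a kink of a Barron function requires an atom in its representing measure (E and Wojtowytsch, 2022).

### 1.2 Contributions

- We formulate a contraction condition on the input distribution. Its strict form excludes irrelevant inputs from every global minimizer, with no smoothness or noise assumption (Theorem 2). Its weak form is necessary (Theorem 7).
- We determine the order of the regularization threshold. It contains the number of relevant inputs for ReLU, but not for higher powers (Theorems 2 and 5). For $s\ge2$, exact recovery of a Barron target with signal strength $\kappa$ takes of order $\kappa^{-4}\log d$ samples.
- We show that contraction forces a random-coefficient linear model along every hyperplane (Theorem 8). We deduce restrictions on convex input domains (Theorem 9) and inconsistency on the ball (Theorem 10).

Section 2 fixes the setting. Sections 3 and 4 state the selection and rigidity results, and Section 5 lists what remains open. Notation and proofs are in the appendices.

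## 2 Preliminaries

Throughout, $s\ge1$ is an integer and the input $X$ has law $\mu$ on $[-1,1]^d$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $s$.

### 2.1 Function Spaces

Fix $S\subset\{1,\dots,d\}$ with $1\le k=|S|<d$. Write $X=(U,Z)$ with $U=X_S$, let $\mu_S$ be the law of $U$, and put $\tilde u=(u,1)$.

**Networks.** A neuron is a function
$$\phi_{\theta,v}(u,z)=\sigma_s(\theta\cdot\tilde u+v\cdot z),\qquad \theta\in\mathbb R^{k+1},\ v\in\mathbb R^{d-k},$$
and $\phi_\theta=\phi_{\theta,0}$. A network $f=\sum_la_l\phi_{\theta_l,v_l}$ has $\ell_1$ path norm
$$\|f\|_{\mathscr P}=\sum_l|a_l|\,(\|\theta_l\|_1+\|v_l\|_1)^s.$$
By homogeneity we may assume that $a_l\ne0$ and that the parameters lie in
$$\Theta=\{(\theta,v):\|\theta\|_1+\|v\|_1=1\}.$$
Such neurons are bounded by one. A network *uses* an input if one of its neurons has a nonzero weight on it.

**Barron norm.** Let $\Theta_S=\{\theta:\|\theta\|_1=1\}$. For a function $g$ of $u$, set
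$$\|g\|_{\mathscr B}=\inf\Big\{\|\nu\|:\ g=\int_{\Theta_S}\phi_\theta\,d\nu(\theta)\quad\mu_S\text{-a.e.}\Big\}\in[0,\infty],$$
where $\|\nu\|$ is the total variation of the signed measure $\nu$. By weak-$*$ compactness, a finite infimum is attained and the norm is lower semicontinuous on $L^2(\mu_S)$.

### 2.2 Background: Variable Selection

We observe i.i.d. copies $(x_i,y_i)$ of $(X,Y)$, with $x_i=(u_i,z_i)$. Functions are identified with their values on the sample, and $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$. For $\lambda>0$, a *minimizer* is a network of any width that minimizes
$$J(f)=\|y-f\|_n^2+\lambda\|f\|_{\mathscr P}.$$
By compactness and Carathéodory's theorem, some minimizer has at most $n$ neurons. Our results therefore apply to global minimizers at every fixed width $m\ge n$.

We consider two disjoint events:

- $\mathcal E$: no minimizer uses an input outside $S$.
- $\mathcal F$: every minimizer uses an input outside $S$.

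On $\mathcal E$, the minimizers are exactly those obtained when $S$ is known. On the ball or cube, a minimizer that uses $z$ also depends on $z$ as a function, since otherwise setting all $v_l=0$ would lower $J$.

Fix a regular conditional law of $Z$ given $U$, and write $\Pi F(u)=\mathbb E[F(u,Z)\mid U=u]$.

**Definition 1 (Contraction condition).** For $0\le\gamma\le1$, the pair $(\mu,S)$ satisfies $(\mathrm I_\gamma)$ if
$$\|\Pi\phi_{\theta,v}\|_{\mathscr B}\le1-\gamma\|v\|_1\qquad\text{for all }(\theta,v)\in\Theta.$$

If neurons are replaced by linear functions and $\Pi$ by linear projection, this becomes the irrepresentable condition $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\gamma$ on the covariance matrix.

## 3 Selection Results

We use two assumptions on the labels. The second implies the first.

**Assumption 1 (Irrelevance).** $Y$ and $Z$ are conditionally independent given $U$.

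**Assumption 2 (Regression model).** $Y=f_\rho(U)+\eta$, where $|f_\rho(U)|\le1$ and $\eta\sim\mathcal N(0,1)$ is independent of $X$.

### 3.1 Upper Bounds for the Selection Threshold

Put $\Delta=k+\log d$ if $s=1$, and $\Delta=\log d$ if $s\ge2$. Let $\mathcal D=(u_i,y_i)_{i\le n}$.

**Theorem 2 (No false selection).** *Suppose that Assumption 1 and $(\mathrm I_\gamma)$ hold, with $\gamma>0$. Let $t\ge0$, and let $\lambda>0$ be a measurable function of $\mathcal D$. Almost surely on the event*
$$\lambda\ge\frac C\gamma\,\|y\|_n\sqrt{\frac{\Delta+t}n},$$
*we have $\mathbb P(\mathcal E\mid\mathcal D)\ge1-e^{-t}$.*

The labels enter only through the observable quantity $\|y\|_n$. To retain all relevant inputs as well, we need a lower bound on
$$\kappa^2=\min_{j\in S}\mathbb E\operatorname{Var}\big(f_\rho(U)\mid X_{S\setminus\{j\}}\big).$$

**Corollary 3 (Exact recovery).** *Suppose that Assumption 2 and $(\mathrm I_\gamma)$ hold, with $\gamma>0$ and $\|f_\rho\|_{\mathscr B}\le1$. If*
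$$\frac C\gamma\sqrt{\frac{\Delta+t}n}\le\lambda<\frac{\kappa^2}2,$$
*then with probability at least $1-4e^{-t}$ every minimizer uses exactly the inputs in $S$.*

Thus $n\gtrsim\gamma^{-2}\kappa^{-4}\Delta$ samples suffice. On this event, refitting on the selected inputs is the same as fitting on $S$. Any high-probability rate in dimension $k$ therefore carries over to the refitted network, without sample splitting.

The contraction condition holds for linear models with random coefficients.

**Proposition 4.** *Suppose that $Z=M\tilde U$, where $M$ is a random matrix independent of $U$ whose rows satisfy $\mathbb E\|M_j\|_1^s\le(1-\gamma)^s$. Then $(\mathrm I_\gamma)$ holds.*

This includes every $Z$ that is independent of $U$ and has $\max_j\mathbb E|Z_j|^s<1$. For the uniform law on the cube, $\gamma=1-(s+1)^{-1/s}$.

For the uniform law on the simplex $\{x\ge0:\sum_jx_j\le1\}$, we have $Z=(1-\sum_aU_a)D$, where $D$ is independent of $U$ and $D_j\sim\mathrm{Beta}(1,d-k)$. Hence
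$$\mathbb E\|M_j\|_1^s=(k+1)^s\binom{d-k+s}{s}^{-1}\le\Big(\frac{s(k+1)}{d-k}\Big)^s,$$
and $(\mathrm I_{1/2})$ holds when $d\ge(2s+1)(k+1)$.

### 3.2 Matching Lower Bounds

**Theorem 5 (Sharpness).** *Suppose that Assumption 2 holds and that $Z$ is uniform on $[-1,1]^{d-k}$ and independent of $U$. Let $\lambda$ be deterministic.*

1. *If $d\ge(2k)^C$, $n\ge\log^2d$ and $\lambda\le c\sqrt{\log d/n}$, then $\mathbb P(\mathcal F)\ge0.9$ for every $\mu_S$ and every $f_\rho$.*
2. *Let $s=1$ and $k\ge C$. There are a law $\mu_S$ and an affine $f_\rho$ with $\|f_\rho\|_{\mathscr B}\le1$ such that $\mathbb P(\mathcal F)\ge0.9$ whenever $n\ge Ck^3\log k$ and $\lambda\le c\sqrt{k/n}$.*
3. *Let $k=1$ and $d\ge C$, and let $U$ be uniform on $[-1,1]$. There are targets with $\|f_\rho\|_{\mathscr B}\le1$ and arbitrarily small $\kappa>0$ with the following property. If $\log^2d\le n\le c\kappa^{-4}\log d$, then for each $\lambda$, with probability at least $0.9$, no minimizer uses exactly the inputs in $S$.*

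The extra term for ReLU comes from the activation patterns. A very small irrelevant weight acts through the derivative $\sigma_s'$. For $s=1$ this is a half-space indicator, whose complexity is not reduced by an $\ell_1$ constraint.

The $\ell_1$ geometry is essential. In particular, weight decay never produces these zeros for continuously distributed inputs.

**Proposition 6.** *Suppose that Assumption 1 holds and that $\mu$ has a Lebesgue density. Replace the $\ell_1$ norm in $\|\cdot\|_{\mathscr P}$ by the $\ell_q$ norm, $1<q<\infty$. For each $\lambda>0$, almost surely every nonzero minimizer uses every input outside $S$.*

Proofs for this section are in Appendices B and C.

## 4 Rigidity of the Input Distribution

Call $(\mu,S)$ *selective* if, under Assumption 2, $\mathbb P(\mathcal E)\to1$ for every $f_\rho$ and every sequence satisfying
$$\lambda_n\to0,\qquad\sqrt n\,\lambda_n\to\infty.\tag{1}$$

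### 4.1 Necessary Conditions

**Theorem 7 (Necessity of contraction).** *Let $F=\int_\Theta\phi_{\theta,v}\,d\nu$ with $\|\nu\|\le1$, and suppose that $\|\Pi F\|_{\mathscr B}>1$. Under Assumption 2 with $f_\rho=\Pi F$, we have $\mathbb P(\mathcal F)\to1$ for every sequence satisfying (1).*

Taking $F$ to be a single neuron and using Theorem 2, we obtain
$$(\mathrm I_\gamma)\text{ for some }\gamma>0\quad\Longrightarrow\quad\text{selective}\quad\Longrightarrow\quad(\mathrm I_0).$$
The next theorem shows that $(\mathrm I_0)$ forces a structure close to that of Proposition 4.

**Theorem 8 (Random coefficients are necessary).** *Let $O\subset\mathbb R^k$ be an open subset of the support of $\mu_S$ on which the conditional law of $Z$ is weakly continuous. Suppose that $(\mathrm I_0)$ holds. For every $v\in\mathbb R^{d-k}$ and every affine hyperplane $H\subset\mathbb R^k$ that meets $O$, there is a random affine function $A:H\to\mathbb R$ such that*
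$$\operatorname{Law}(A(u))=\operatorname{Law}(v\cdot Z\mid U=u)\qquad\text{for all }u\in H\cap O.$$

The proof gives a neuron a small irrelevant weight $tv$, so that $\Pi$ spreads its kink over a layer of thickness of order $t$. A representation of the result with mass $1+o(1)$ has no room for cancellation. After magnification by $1/t$, its hyperplanes become the graphs of $A$.

When $k\ge2$, every line lies in a hyperplane. If $O$ is convex, it follows that $u\mapsto\mathbb E[\psi(v\cdot Z)\mid U=u]$ is convex for every convex $\psi$. In particular, $\mathbb E[Z\mid U=u]$ must be affine. In the last row of Table 1 it equals $\epsilon u_1u_2/3$, so arbitrarily weak dependence can destroy selection.

The conclusion of Theorem 8 is invariant under rescaling of $Z$. Penalizing the irrelevant inputs more heavily by any fixed factor therefore does not remove the obstruction.

### 4.2 Convex Domains

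**Theorem 9.** *Let $\mu$ be supported on a convex body $\Omega\subset[-1,1]^d$, with a density that is continuous and positive on $\Omega$.*

1. *If $\Omega$ is strictly convex, then $(\mu,S)$ is not selective for any $S$ with $2\le|S|<d$.*
2. *If $d\ge3$ and $(\mu,S)$ is selective whenever $|S|=d-1$, then $\Omega$ is a Cartesian product of simplices on disjoint blocks of coordinates.*
3. *Let $d\ge3$, let $\Omega$ be centrally symmetric, and let $\mu$ be uniform. Then $(\mu,S)$ is selective for every $S$ if and only if $\Omega$ is an axis-parallel box.*

For the uniform law on the ball, which is the design in the minimax lower bounds of Li, Liu and Shi (2026), neither smoothness of the target nor smaller regularization helps.

**Theorem 10 (Failure on the ball).** *Let $\mu$ be uniform on $\mathbb B^d$ and let $2\le k<d$. There is a polynomial $f_\rho(u)$ such that, under Assumption 2,*
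$$\liminf_{n\to\infty}\mathbb P(\mathcal F)>0\qquad\text{for every sequence }\lambda_n\to0.$$
*If also $\sqrt n\,\lambda_n\to\infty$, then $\mathbb P(\mathcal F)\to1$.*

Proofs for this section are in Appendix D.

## 5 Conclusion and Discussion

The $\ell_1$ path norm can select variables exactly, in one stage and for an arbitrary regression function. Whether it does so depends on the whole conditional law of the irrelevant inputs. The cube and the simplex have the required random-coefficient structure, and the ball does not.

The results leave three gaps.

- **The boundary case.** We do not decide selectivity when $(\mathrm I_0)$ holds but every $(\mathrm I_\gamma)$ with $\gamma>0$ fails.
- **From hyperplanes to the whole space.** Proposition 4 uses one global model with a norm bound, whereas Theorem 8 gives a model on each hyperplane. For $k=1$, Theorem 8 imposes no restriction.
- **Optimization and depth.** We treat global minimizers of shallow networks of width at least $n$. Narrow networks, stationary points and deeper architectures are not covered.

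## Appendix A. Symbol Table

| Symbol | Meaning |
|---|---|
| $U$, $Z$ | Inputs inside and outside $S$ |
| $\Theta$, $\Theta_S$ | Normalized parameters for all inputs, and for inputs in $S$ |
| $\Pi$ | Conditional expectation given $U$ |
| $\mathcal D$ | The data $(u_i,y_i)_{i\le n}$ |
| $\mathcal E$, $\mathcal F$ | No minimizer, or every minimizer, uses an input outside $S$ |
| $\hat f$, $r$ | A restricted minimizer and its residual (Lemma 11) |
| $\delta_n$, $\omega_n$ | Uniform deviations (Lemma 12) |

## Appendix B. Proofs in Section 3.1

A *restricted network* uses only inputs in $S$. A *restricted minimizer* minimizes $J$ among such networks.

**Lemma 11.** *A restricted network $\hat f$ with residual $r=y-\hat f$ is a restricted minimizer if and only if*
$$\sup_{\theta\in\Theta_S}|\langle r,\phi_\theta\rangle_n|\le\frac\lambda2,\qquad\langle r,\hat f\rangle_n=\frac\lambda2\|\hat f\|_{\mathscr P}.\tag{2}$$
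*This residual is determined by $\mathcal D$ and $\lambda$, and $\|r\|_n\le\|y\|_n$. Moreover:*

*(a) If $|\langle r,\phi_{\theta,v}\rangle_n|<\lambda/2$ for all $(\theta,v)\in\Theta$ with $v\neq0$, then $\mathcal E$ occurs.*

*(b) If $\langle r,F\rangle_n>\frac\lambda2\|\nu\|$ for some $F=\int_\Theta\phi_{\theta,v}\,d\nu$, then $\mathcal F$ occurs.*

**Proof.** Adding a neuron with a small coefficient shows that the first condition in (2) is necessary. Rescaling $\hat f$ shows that the second is. Given (2), every network $f=\sum_la_l\phi_{\theta_l,v_l}$ satisfies
$$J(f)-J(\hat f)=\|f-\hat f\|_n^2+\sum_l\big(\lambda|a_l|-2a_l\langle r,\phi_{\theta_l,v_l}\rangle_n\big).$$
This gives sufficiency, uniqueness of $r$, and (a). The bound on $\|r\|_n$ follows from $J(\hat f)\le J(0)$.

In (b), some normalized neuron has $|\langle r,\phi_{\theta,v}\rangle_n|>\lambda/2$. Adding a small multiple of it to $\hat f$ lowers $J$ below the restricted minimum. ∎

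For $r\in\mathbb R^n$, independent signs $\varepsilon_i$ and a class $\mathcal H$, put
$$\mathcal R(\mathcal H)=\mathbb E_\varepsilon\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_ir_ih(x_i)\Big|.$$
We use four standard facts (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013).

- **(T1) Contraction principle.** Composing the values $h(x_i)$ with $L$-Lipschitz maps that vanish at zero, and may depend on $i$, multiplies $\mathcal R$ by at most $2L$.
- **(T2) Linear functions.** The class $\mathcal L$ of affine functions on $[-1,1]^d$ whose coefficient vector has $\ell_1$ norm at most one satisfies $\mathcal R(\mathcal L)\le\|r\|_n\sqrt{2\log(2d+2)/n}$.
- **(T3) Half-spaces.** Indicators of half-spaces in $\mathbb R^k$ satisfy $\mathcal R\lesssim\|r\|_n\sqrt{k/n}$. This is Dudley's bound for a VC class, applied to the measure with weights proportional to $r_i^2$.
- **(T4) Bounded differences and symmetrization.** If $|h|\le B$ on $\mathcal H$, the supremum defining $\mathcal R$ is sub-Gaussian about its mean, with parameter $B\|r\|_n/\sqrt n$. For independent $x_i$, the same holds for $\sup_h|\frac1n\sum_ir_i(h(x_i)-\mathbb Eh(x_i))|$, whose mean is at most $2\mathbb E\mathcal R(\mathcal H)$.

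**Proof of Theorem 2.** Condition on $\mathcal D$. The residual $r$ is then fixed. By Assumption 1, the $z_i$ are independent, with laws $\operatorname{Law}(Z\mid U=u_i)$.

*Step 1: The conditional mean.* By (2) and $(\mathrm I_\gamma)$,
$$|\langle r,\Pi\phi_{\theta,v}\rangle_n|\le\frac\lambda2(1-\gamma\|v\|_1).\tag{3}$$
This holds almost surely on a countable dense subset of $\Theta$, and hence on all of $\Theta$ by continuity in the parameter.

For $(\theta,v)\in\Theta$ with $v\ne0$, let $h_{\theta,v}=(\phi_{\theta,v}-\phi_\theta)/\|v\|_1$. These functions form a class $\mathcal H$ bounded by $s$. Put
$$W=\sup_{h\in\mathcal H}|\langle r,h-\Pi h\rangle_n|.$$
Since $\Pi\phi_\theta=\phi_\theta$, inequality (3) gives
$$|\langle r,\phi_{\theta,v}\rangle_n|\le\frac\lambda2-\Big(\frac{\gamma\lambda}2-W\Big)\|v\|_1.$$
By Lemma 11(a), it suffices to show that $W<\gamma\lambda/2$. By (T4) and $\|r\|_n\le\|y\|_n$, this holds with the required probability once we prove, for all values of the $z_i$, that
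$$\mathcal R(\mathcal H)\lesssim\|r\|_n\sqrt{\Delta/n}.\tag{4}$$

*Step 2: The case $s\ge2$.* We have
$$h_{\theta,v}(u,z)=\sum_j\frac{v_j}{\|v\|_1}\int_0^1z_j\,\sigma_s'(\theta\cdot\tilde u+\tau v\cdot z)\,d\tau.$$
Hence $\mathcal R(\mathcal H)\le\mathbb E_\varepsilon\max_jT_j$, where
$$T_j=\sup_{l\in\mathcal L}\Big|\frac1n\sum_i\varepsilon_ir_iz_{ij}\sigma_s'(l(x_i))\Big|.$$
The function $\sigma_s'$ is Lipschitz on $[-1,1]$ and vanishes at zero. By (T1) and (T2), $\mathbb ET_j\lesssim\|r\|_n\sqrt{\log d/n}$. By (T4), taking the maximum over $j$ adds at most $s\|r\|_n\sqrt{2\log d/n}$. This proves (4).

*Step 3: The case $s=1$.* By homogeneity,
$$h_{\theta,v}=\sigma_1(a+b)-\sigma_1(a),\qquad a=\frac{\theta\cdot\tilde u}{\|v\|_1},\quad b=\frac{v\cdot z}{\|v\|_1}.$$
Since $|b|\le1$, this expression is unchanged when $a$ is replaced by its truncation to $[-1,1]$, which is
$$\bar a=-1+\int_{-1}^1\mathbf 1\{a>\tau\}\,d\tau.$$
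By (T3), the class $\mathcal C$ of these truncated affine functions of $u$ has $\mathcal R(\mathcal C)\lesssim\|r\|_n\sqrt{k/n}$. By (T1), $\mathcal R(\mathcal H)\le4\mathcal R(\mathcal C)+2\mathcal R(\mathcal L)$, and (4) follows. ∎

The next lemma is the usual slow-rate bound, as in Bach (2017) and E, Ma and Wu (2019). Define
$$\delta_n=\sup_{\theta\in\Theta_S}|\langle\eta,\phi_\theta\rangle_n|,\qquad\omega_n=\sup_f\Big|\|f-f_\rho\|_n^2-\|f-f_\rho\|_{L^2(\mu_S)}^2\Big|,$$
where $f$ ranges over restricted networks with $\|f\|_{\mathscr P}\le3$.

**Lemma 12.** *Under Assumption 2 and for $0\le t\le n$, with probability at least $1-3e^{-t}$,*
$$\|y\|_n\le4,\qquad\delta_n+\omega_n\lesssim\sqrt{(\log(2k)+t)/n}.$$
*For each fixed $g$ with $\|g\|_{\mathscr B}<\infty$, almost surely on $\{\lambda\ge4\delta_n\}$, every restricted minimizer satisfies*
$$\|\hat f-f_\rho\|_n^2+\frac\lambda2\|\hat f\|_{\mathscr P}\le\|g-f_\rho\|_n^2+\frac{3\lambda}2\|g\|_{\mathscr B}.\tag{5}$$

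**Proof.** Gaussian concentration gives $\|\eta\|_n\le3$ with probability at least $1-e^{-2n}$. For $\delta_n$, write $\eta_i=\varepsilon_i|\eta_i|$ and apply (T1), (T2) and (T4) in dimension $k$, with weights $|\eta_i|$. For $\omega_n$, apply the same facts with unit weights, using that the square is Lipschitz on $[-4,4]$.

Almost surely, $g$ agrees on the sample with a restricted network of path norm at most $\|g\|_{\mathscr B}$. Comparing objectives gives
$$\|\hat f-f_\rho\|_n^2+\lambda\|\hat f\|_{\mathscr P}\le\|g-f_\rho\|_n^2+\lambda\|g\|_{\mathscr B}+2\delta_n\big(\|\hat f\|_{\mathscr P}+\|g\|_{\mathscr B}\big),$$
which implies (5). ∎

**Proof of Corollary 3.** Since $\kappa\le1$, the hypothesis implies $t\le n$. Work on the events of Theorem 2 and Lemma 12. Every minimizer is then a restricted minimizer, and $\lambda\ge4\delta_n+2\omega_n$ if $C$ is large.

Taking $g=f_\rho$ in (5) gives $\|\hat f\|_{\mathscr P}\le3$ and
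$$\|\hat f-f_\rho\|_{L^2(\mu_S)}^2\le\tfrac32\lambda+\omega_n\le2\lambda<\kappa^2.$$
A restricted network that omits an input of $S$ has squared error at least $\kappa^2$. ∎

**Proof of Proposition 4.** We have $\Pi\phi_{\theta,v}=\mathbb E\,\phi_{\theta+M^\top v}$. For $(\theta,v)\in\Theta$, homogeneity and Minkowski's inequality give
$$\|\Pi\phi_{\theta,v}\|_{\mathscr B}\le\mathbb E\|\theta+M^\top v\|_1^s\le\big(\|\theta\|_1+(1-\gamma)\|v\|_1\big)^s\le1-\gamma\|v\|_1.\qquad∎$$

## Appendix C. Proofs in Section 3.2

If the $\xi_i$ are i.i.d., bounded, centered and nondegenerate, there is $c_\xi>0$ such that
$$\mathbb P\Big(\sum_ia_i\xi_i\ge c_\xi\|a\|_2\Big)\ge c_\xi\qquad\text{for all }a.\tag{6}$$
Indeed, the sum $T$ satisfies $\mathbb ET^4\le C_\xi(\mathbb ET^2)^2$. By Hölder's inequality, $\mathbb ET_+=\frac12\mathbb E|T|$ is at least a constant multiple of $\|a\|_2$. The Paley–Zygmund inequality for $T_+$ then gives (6).

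We apply (6) on blocks, a device from Montgomery-Smith (1990).

**Lemma 13.** *Suppose that Assumption 2 holds and that $Z_j=\ell(U)\xi$, where $\ell(U)>0$ almost surely and $\xi$ is bounded, centered, nondegenerate and independent of $U$. Split $\{1,\dots,n\}$ into $p\le n$ blocks whose sizes differ by at most one, and put*
$$Q^2=\max_B\frac pn\sum_{i\in B}\frac{y_i^2}{\ell(u_i)^2}.$$
*There is $c_0\in(0,1/e)$, depending only on $s$ and the law of $\xi$, with the following property. If*
$$\|\eta\|_n^2+2\langle\eta,f_\rho\rangle_n\ge\tfrac12,\qquad Q\max\{\lambda,2\delta_n\}\le c_0\sqrt{p/n},\tag{7}$$
*then, given $\mathcal D$, the function $F=z_j$ satisfies the hypothesis of Lemma 11(b) with probability at least $c_0^p$.*

**Proof.** Let $\beta=\lambda/\max\{\lambda,2\delta_n\}$, so that $\beta\le1$ and $2\beta\delta_n\le\lambda$. Then
$$J(\hat f)\ge2\beta\langle\eta,y-\hat f\rangle_n-\beta^2\|\eta\|_n^2+\lambda\|\hat f\|_{\mathscr P}\ge\beta\big(2\langle\eta,y\rangle_n-\|\eta\|_n^2\big)\ge\frac\beta2.$$
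By (2), $\langle r,y\rangle_n=\|r\|_n^2+\frac\lambda2\|\hat f\|_{\mathscr P}\ge\beta/4$. The Cauchy–Schwarz inequality on each block gives
$$\frac{n\beta}4\le Q\sqrt{\frac np}\,\sum_B\Big(\sum_{i\in B}r_i^2\ell(u_i)^2\Big)^{1/2}.$$
Apply (6) to the $p$ conditionally independent block sums. With probability at least $c_\xi^p$,
$$\langle r,z_j\rangle_n\ge\frac{c_\xi\beta}{4Q}\sqrt{\frac pn}\ge\frac{c_\xi}{4c_0}\lambda.$$
On $[-1,1]$, the functions $\sigma_s(\tau+l)$, $l=1,\dots,s+1$, span the polynomials of degree at most $s$. Thus $z_j$ is a network of path norm at most $C$, and it remains to choose $c_0$ small. ∎

**Proof of Theorem 5.**

*Part 1.* Apply Lemma 13 with $\ell=1$ and $p=\lfloor\log d/(2\log(1/c_0))\rfloor$. Since $n\ge\log^2d$, each block has at least $p$ elements. Chebyshev's inequality and a union bound give $Q\lesssim1$ with probability at least $0.99$.

By Lemma 12, $\delta_n\lesssim\sqrt{\log(2k)/n}$ with probability at least $0.99$. The first inequality in (7) holds with at least this probability too, since $n$ is large. The hypotheses on $d$ and $\lambda$ therefore give (7) with probability at least $0.97$.

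Given $\mathcal D$, the $d-k\ge d/2$ irrelevant columns are independent, and each satisfies the conclusion of Lemma 13 with probability at least $d^{-1/2}$. Hence $\mathbb P(\mathcal F)\ge0.97-e^{-\sqrt d/2}\ge0.9$.

*Part 2.* Let $U=\mathbf 1=(1,\dots,1)$ with probability $1/2$, and let $U=e_a$ with probability $1/(2k)$ for each $a=1,\dots,k$. Take
$$f_\rho(u)=\tfrac12+\sum_aw_au_a,$$
with distinct $w_a\in[\frac1{4k},\frac1{2k}]$. Since $U\ge0$, we have $\|f_\rho\|_{\mathscr B}\le1$.

Let $I_0,I_1,\dots,I_k$ index the observations at $\mathbf 1,e_1,\dots,e_k$, and let bars denote averages over these sets. For $n\ge Ck^3\log k$, binomial and Gaussian tail bounds show that, with probability at least $0.98$,
$$\|y\|_n\le4,\qquad|I_0|\ge\frac n4,\qquad\max_{0\le a\le k}|\bar\eta_a|\le\frac1{30k},\qquad\min_{a\ge1}\sum_{i\in I_a}(\eta_i-\bar\eta_a)^2\ge\frac n{8k}.$$
Our hypotheses also give $\lambda\le1/(30k)$.

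Let $g=b'+w'\cdot u$ be the affine function with
$$g(e_a)=\bar y_a,\qquad g(\mathbf 1)=\bar y_0-\frac{\lambda n}{2|I_0|}.$$
Solving these equations yields
$$(k-1)\big(b'-\tfrac12\big)=\sum_{a\ge1}\bar\eta_a-\bar\eta_0+\frac{\lambda n}{2|I_0|},\qquad w_a'-w_a=\bar\eta_a-\big(b'-\tfrac12\big).$$
Thus $|b'-\frac12|\le\frac1{6k}$ and $|w_a'-w_a|\le\frac1{5k}$, so all coefficients of $g$ are positive.

The network $\hat f=b'\sigma_1(1)+\sum_aw_a'\sigma_1(u_a)$ agrees with $g$ on the sample and has path norm $g(\mathbf 1)$. Its residual satisfies
$$\langle r,h\rangle_n=\frac\lambda2h(\mathbf 1)\qquad\text{for every function }h\text{ of }u.\tag{8}$$
Hence (2) holds, and $\hat f$ is a restricted minimizer.

Let $z$ be one irrelevant coordinate, and put $z_-=\max\{-z,0\}$. For $L\subset\{1,\dots,k-1\}$, the neuron $F=\sigma_1(\sum_{a\notin L}u_a+z)$ has path norm $k-|L|+1$. On the sample,
$$F=\sum_{a\notin L}u_a+z+z_-\sum_{a\in L}\mathbf 1\{u=e_a\}.$$
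By (8),
$$\langle r,F\rangle_n-\frac\lambda2\|F\|_{\mathscr P}=-\frac\lambda2+\langle r,z\rangle_n+\sum_{a\in L}T_a,\qquad T_a=\frac1n\sum_{i\in I_a}r_i(z_i)_-.\tag{9}$$
On $I_a$ we have $r_i=\eta_i-\bar\eta_a$. These residuals sum to zero, so $(z_i)_-$ may be centered. Given $\mathcal D$, the $T_a$ are independent, and (6) gives $\mathbb P(T_a\ge c'/\sqrt{nk}\mid\mathcal D)\ge c'$.

Choose $L=\{a<k:T_a>0\}$. For large $k$, with conditional probability at least $0.98$,
$$\sum_{a\in L}T_a\gtrsim\sqrt{k/n},\qquad|\langle r,z\rangle_n|\lesssim n^{-1/2}.$$
Then (9) is positive for $\lambda\le c\sqrt{k/n}$, and Lemma 11(b) applies.

*Part 3.* Fix a nonzero $\psi\in C_c^\infty(0,1)$. For $N\ge1$, let
$$G(u)=c_1N^{-2s-2}\sum_{l=0}^{N-1}\psi(Nu-l),\qquad f_\rho=G^{(s+1)}.$$
Taylor's formula gives $\|f_\rho\|_{\mathscr B}\lesssim\|G^{(2s+2)}\|_{L^1}\lesssim c_1$, so $\|f_\rho\|_{\mathscr B}\le1$ for small $c_1$. Also $\kappa^2\asymp N^{-2s-2}$. Integrating by parts $s+1$ times gives
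$$\sup_{\theta\in\Theta_S}|\mathbb Ef_\rho(U)\phi_\theta(U)|\lesssim\|G\|_\infty\lesssim\kappa^2.$$
By (T1), (T2), (T4) and Lemma 12, with probability at least $0.9$,
$$\sup_{\theta\in\Theta_S}|\langle y,\phi_\theta\rangle_n|\lesssim\kappa^2+n^{-1/2}.$$
If $d$ is large and $n\kappa^4/\log d$ is small, this supremum is below $\lambda/2$ for every $\lambda$ above the threshold in part 1. The only restricted minimizer is then the empty network, so no minimizer uses exactly $S$. Smaller $\lambda$ are covered by part 1. ∎

**Proof of Proposition 6.** Fix $j\notin S$ and enlarge $S$ to all inputs except $j$. Assumption 1 still holds, and Lemma 11 remains valid with the $\ell_q$ normalization. Given $\mathcal D$, the column $z\in\mathbb R^n$ has a density.

If the only restricted minimizer is empty, every nonzero minimizer uses $j$. Otherwise, by (2), there are $\theta\ne0$ and a sign $e$, determined by $\mathcal D$, such that
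$$e\langle r,\phi_\theta\rangle_n=\tfrac\lambda2\|\theta\|_q^s.$$
Almost surely the $u_i$ are in general position. The vectors $\tilde u_i$ indexed by $I=\{i:\theta\cdot\tilde u_i=0\}$ are then linearly independent. Choose $\theta'$, linear in $(z_i)_{i\in I}$, with $\theta'\cdot\tilde u_i=-z_i$ for $i\in I$.

The function
$$t\mapsto e\langle r,\phi_{\theta+t\theta',\,t}\rangle_n-\tfrac\lambda2\|(\theta+t\theta',t)\|_q^s$$
vanishes and is differentiable at zero. Its derivative is a linear form in $z$. For $i\notin I$, the coefficient of $z_i$ is $er_i\sigma_s'(\theta\cdot\tilde u_i)/n$. One of these coefficients is nonzero, because $\langle r,\phi_\theta\rangle_n\ne0$.

The derivative is therefore almost surely nonzero. The function takes a positive value, and Lemma 11(b) applies. ∎

## Appendix D. Proofs in Section 4

**Proof of Theorem 7.** Choose $1<a<\min\{3,\|f_\rho\|_{\mathscr B}\}$. By lower semicontinuity,
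$$\delta=\inf\big\{\|g-f_\rho\|_{L^2(\mu_S)}^2:\|g\|_{\mathscr B}\le a\big\}>0.$$
Restricted networks are dense in $L^2(\mu_S)$ (Leshno et al., 1993), so we may fix one, $g$, with squared error below $\delta/2$.

Lemma 12 gives $\delta_n+\omega_n=O_{\mathbb P}(n^{-1/2})$. By (1), (5) and the law of large numbers, $\|\hat f-f_\rho\|_n^2<\delta-\omega_n$ with probability tending to one. On this event the definitions of $\delta$ and $\omega_n$ force $\|\hat f\|_{\mathscr P}>a$.

Since $r=f_\rho-\hat f+\eta$, equation (2) gives
$$\begin{aligned}\langle r,f_\rho\rangle_n&=\tfrac{\lambda_n}2\|\hat f\|_{\mathscr P}+\|f_\rho-\hat f\|_n^2+\langle\eta,f_\rho-\hat f\rangle_n\\&\ge\big(\tfrac{\lambda_n}2-\delta_n\big)\|\hat f\|_{\mathscr P}+\langle\eta,f_\rho\rangle_n.\end{aligned}$$
Because $f_\rho=\Pi F$, the variable $\langle r,F-f_\rho\rangle_n$ has mean zero and variance at most $\|y\|_n^2/n$ given $\mathcal D$. Hence, with probability tending to one,
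$$\langle r,F\rangle_n\ge\frac{a\lambda_n}2-O_{\mathbb P}(n^{-1/2})>\frac{\lambda_n}2.$$
Lemma 11(b) gives the result. ∎

**Proof of Theorem 8.** We may assume that $\|v\|_1=1$. Write $H=\{\theta\cdot\tilde u=0\}$ with $\theta=(w,b)\in\Theta_S$, and choose $e\in\mathbb R^k$ with $w\cdot e=1$. For $\theta'=(w',b')\in\Theta_S$, put
$$q(\theta')=(w'\cdot e)^s\operatorname{sign}(w'\cdot e),\qquad L_{\theta'}(u)=\frac{\theta'\cdot\tilde u}{w'\cdot e},$$
where $L_{\theta'}$ is defined when $q(\theta')\ne0$. The function $q$ is continuous, and $|q(\pm\theta)|=1$. As distributions in $\tau$,
$$\frac1{s!}\,\partial_\tau^{s+1}\phi_{\theta'}(u+\tau e)=q(\theta')\,\delta_{-L_{\theta'}(u)},\tag{10}$$
where the right side is a weighted Dirac mass, taken to be zero if $q(\theta')=0$.

*Step 1: There is no excess mass.* For $t>0$, condition $(\mathrm I_0)$ and homogeneity give
$$g_t:=\Pi\phi_{\theta,tv}=\int_{\Theta_S}\phi_{\theta'}\,d\nu_t(\theta'),\qquad\|\nu_t\|\le(1+t)^s.$$
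Both sides are continuous on $O$, so the identity holds everywhere on $O$.

Pass to a sequence $t\to0$ along which $\nu_t\to\nu$ and $|\nu_t|\to\bar\nu$ in the weak-$*$ sense. Then $|\nu|\le\bar\nu$, $\|\bar\nu\|\le1$, and $\phi_\theta=\int\phi_{\theta'}\,d\nu$ on $O$.

For $\theta'\ne\pm\theta$, the zero set of $\theta'\cdot\tilde u$ is null in $H$. By Fubini's theorem, some $u\in H\cap O$ satisfies
$$|\nu|\{\theta'\ne\pm\theta:\theta'\cdot\tilde u=0\}=0.$$
Apply (10) at this $u$ and compare the atoms at $\tau=0$. This gives
$$1=q(\theta)\,\nu\{\theta\}+q(-\theta)\,\nu\{-\theta\}.$$
It follows that $\bar\nu$ is a probability measure on $\{\pm\theta\}$, and so
$$\int|q|\,d|\nu_t|\to1.\tag{11}$$

*Step 2: Magnification.* Let $\pi_t$ be the image of the signed measure $q\nu_t$ under $\theta'\mapsto t^{-1}L_{\theta'}|_H$. It lives on the $k$-dimensional space of affine functions on $H$. By (11), $\limsup\|\pi_t\|\le1$.

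For every $u\in H\cap O$, weak continuity gives
$$t^{-s}g_t(u+t\tau e)=\mathbb E[\sigma_s(\tau+v\cdot Z)\mid U=u+t\tau e]\longrightarrow\mathbb E[\sigma_s(\tau+v\cdot Z)\mid U=u].$$
The convergence is pointwise and bounded on compact sets of $\tau$, so it holds in distributions. Differentiating $s+1$ times and using (10), we obtain
$$\int\chi(A(u))\,d\pi_t(A)\longrightarrow\mathbb E[\chi(v\cdot Z)\mid U=u]\qquad\text{for all }\chi\in C_c^\infty(\mathbb R).\tag{12}$$

*Step 3: Positivity and tightness.* Take $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. The limit in (12) is then one. Since $\limsup\|\pi_t\|\le1$, the Jordan parts of $\pi_t$ satisfy
$$\|\pi_t^-\|\to0,\qquad\|\pi_t^+\|\to1,\qquad\pi_t^+\{|A(u)|>2\}\to0.$$
Apply this at $k$ affinely independent points of $H\cap O$. It shows that the mass of $\pi_t^+$ outside a fixed compact set tends to zero. A subsequence therefore converges weakly to a probability measure $\pi$. By (12), a random affine function with law $\pi$ has the required marginal at every $u\in H\cap O$. ∎

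**Proof of Theorem 9.** Suppose that $(\mu,S)$ is selective and $k\ge2$. Let $O$ be the interior of the projection of $\Omega$ onto the coordinates in $S$, and put
$$h_v(u)=\max\{v\cdot z:(u,z)\in\Omega\}.$$
This function is concave, and hence continuous on $O$. The sections of $\Omega$ over $O$ are thus convex bodies that vary continuously, and the conditional law of $Z$ is weakly continuous. By Theorem 7, Theorem 8 applies.

Every segment in $O$ lies in a hyperplane. On that hyperplane $h_v(u)=\operatorname{ess\,sup}A(u)$, which is convex in $u$. Therefore
$$h_v\text{ is affine on }O\text{ for every }v.\tag{13}$$

*Part 1.* For $v\ne0$, the supporting hyperplane $\{v\cdot z=h_v(u)\}$ touches $\Omega$ above every $u\in O$. This contradicts strict convexity.

*Part 2.* By (13), for each $j$ the upper and lower boundaries of $\Omega$ in direction $e_j$ are affine graphs over the interior of the corresponding projection.

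Consider a boundary point with a unique outer unit normal, and choose $j$ such that the $j$th coordinate of this normal is nonzero. The point projects along $e_j$ into the interior of the projection. Otherwise it would have a second supporting hyperplane, parallel to $e_j$. Its supporting hyperplane is therefore one of the two graphs for $j$.

A convex body is the intersection of its supporting half-spaces at such points. Thus $\Omega$ is a polytope, and each coordinate appears in exactly two facet inequalities.

Form a multigraph whose vertices are the facets, with edge $j$ joining the two facets that involve $x_j$. Its connected components partition the coordinates and express $\Omega$ as a Cartesian product. A component with $m$ edges has at most $m+1$ vertices. The corresponding factor is a bounded $m$-dimensional polytope with at most $m+1$ facets, so it is a simplex.

*Part 3.* A product of simplices is centrally symmetric only if every factor is an interval. Conversely, the uniform law on a box has independent coordinates with $\mathbb E|X_j|^s<1$. Proposition 4 and Theorem 2 then give selectivity for every $S$. ∎

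**Proof of Theorem 10.**

*Step 1: A polynomial target.* On the ball, $h_v(u)=\|v\|_2(1-\|u\|_2^2)^{1/2}$ is not affine for $v\ne0$. The derivation of (13) from Theorem 8 shows that $(\mathrm I_0)$ fails. Choose a normalized neuron $\phi(x)=\sigma_s(w\cdot x+b)$ with $\|\Pi\phi\|_{\mathscr B}>1$.

Mollifying the bias at scale $\epsilon$ gives a smooth ridge function $\psi_\epsilon(w\cdot x)$ with a representing measure of mass at most $(1+\epsilon)^s$. For any $g\in C^{s+1}[-1,1]$, the function $g(w\cdot x)$ has a representing measure of mass at most $C\|g\|_{C^{s+1}}$. This follows from Taylor's formula at $-1$, with the polynomial part represented as in Lemma 13.

Approximate $\psi_\epsilon$ by polynomials in $C^{s+1}[-1,1]$, let $\epsilon\to0$, and normalize. We obtain polynomials with representing measures of mass at most one that converge uniformly to $\phi$. By lower semicontinuity, one of them, $F$, has $\|\Pi F\|_{\mathscr B}>1$.

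We can write $Z=\ell(U)\xi$, where $\ell(u)=(1-\|u\|_2^2)^{1/2}$ and $\xi$ is uniform on $\mathbb B^{d-k}$ and independent of $U$. Moments of $\xi$ of odd total degree vanish, so $f_\rho=\Pi F$ is a polynomial. It is bounded by one on $\mathbb B^k$. Theorem 7 gives $\mathbb P(\mathcal F)\to1$ under (1).

*Step 2: Small regularization.* Suppose that $\sqrt n\,\lambda_n$ is bounded along a subsequence. The density of $U$ is proportional to $\ell^{d-k}$, so $K=\mathbb E[Y^2/\ell(U)^2]$ is finite. For each fixed $p$, the quantity $Q^2$ in Lemma 13 converges in probability to $K$. Also, $\sqrt n\,\delta_n$ is bounded in probability.

For a sufficiently large fixed $p$, condition (7) therefore holds with probability at least $1/2$ for all large $n$ in the subsequence. Lemma 13 gives $\mathbb P(\mathcal F)\ge c_0^p/2$.

Every subsequence has a further subsequence along which $\sqrt n\,\lambda_n$ is bounded or tends to infinity. By the two steps, $\mathbb P(\mathcal F)$ cannot tend to zero along any subsequence. ∎
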